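# How far the form factor can be raised in regret bounds for Gamma rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gamma bandits in which each arm keeps its mean while its form factor is redrawn, independently and unobserved, at every pull. The regret bound of Geist's multiplicative UCB is inversely proportional to a known lower bound $a_0$ on the form factors. We determine what can replace $a_0$. For bounded form factors and arms close enough to the best one, the answer is the Fisher information $J$ of the mixture. We prove a lower bound that holds even if the mixing laws are known. A parameter-free multiplicative index matches it up to a numerical constant, and with the exact asymptotic constant as the gap vanishes. If the form factor is at least $a\le 1$ only with probability $p$, the worst value of $J$ is of order $ap/\sqrt{1+\ln(1/p)}$. The power mean of order $r$ of the (suitably capped) form factors can replace $a_0$, up to a constant, if and only if $r<3/4$. For form factors at most one, the condition is $r<1$.

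**Keywords:** Stochastic multi-armed bandits, Gamma mixtures, regret lower bounds

## 1. Introduction

This paper is about bandits whose rewards are Gamma variables. We describe a Gamma law by its form factor $a>0$ and its mean $\mu>0$, so that its density on $(0,\infty)$ is

$$\frac{c(a)}{x}\,e^{-aD(x/\mu)},\qquad D(x)=x-1-\ln x,\qquad c(a)=\frac{a^ae^{-a}}{\Gamma(a)}.$$

Extending Jouini and Moy (2012), Geist (2015) introduced the Γ-UCB strategy, which needs a lower bound $a_0$ on the form factors. With $\mu_*$ the best mean and $\rho_i\mu_*$ the mean of arm $i$, the main term of its regret bound is of order

$$\mu_*\sum_{i:\rho_i<1}\frac{\ln n}{a_0(1-\rho_i)}.\tag{1}$$

The analysis only uses bounds on moment generating functions that are common to all $a\ge a_0$. It therefore remains valid when the form factor is redrawn at each pull. But $a_0$ is then dictated by the noisiest pulls, however rare they are, and it may be zero. We ask for the largest quantity that can stand in its place in (1).

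For bounded form factors and small gaps, this quantity is a Fisher information (Theorems 1 and 2). We then find, up to numerical constants, its smallest value when the lower bound on the form factor holds only with probability $p$ (Theorem 7). This also settles which power means can replace $a_0$ (Corollary 8).

Optimal asymptotic regret is classically expressed through Kullback-Leibler divergences (Lai and Robbins, 1985; Burnetas and Katehakis, 1996). Panda and Agrawal (2026) and the preprint arXiv:2612.15875 give general conditions for attaining it. Our concern is to evaluate this regret for Gamma mixtures, and to reach its order at every horizon, uniformly over mixing laws.

The closest work deals with estimating a common mean under unknown variances (Liang and Yuan, 2020; Compton and Valiant, 2024, 2025; Han et al., 2026), which is related to adaptive location estimation (Stone, 1975). These results require symmetric noise, and the finite-sample ones lose polylogarithmic factors. We borrow from Compton and Valiant the idea of testing, at several scales, whether the sample is balanced around a candidate mean. Gamma laws are not symmetric, so we measure balance with the estimating functions of Bianco et al. (2005) and Kobayashi and Watanabe (2020). We turn these into tests by betting, as in Waudby-Smith and Ramdas (2024).

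## 2. Γmix-UCB

Let $\pi$ be a probability measure on $(0,\infty)$. Write $\nu_{\pi,\mu}$ for the law of a Gamma variable with mean $\mu$ and form factor drawn from $\pi$. Its density is $L(D(x/\mu))/x$, where

$$L(y)=\int c(a)e^{-ay}\,\pi(da).$$

There are $K\ge2$ arms. The successive rewards $X_{i,1},X_{i,2},\dots$ of arm $i$ are i.i.d. with law $\nu_{\pi_i,\mu_i}$, independently across arms. The form factors are never observed. Point masses $\pi_i$ give the model of Geist (2015). Let $I_t$ be the arm played at time $t$ and $T_i(t)$ the number of pulls of arm $i$ up to time $t$. With $\mu_*=\max_i\mu_i$ and $\rho_i=\mu_i/\mu_*$, the regret is

$$R_n=\mu_*\sum_i(1-\rho_i)\,\mathbb E[T_i(n)].$$

To a function $w$ on $[0,\infty)$, called a weight, associate

$$h_w(x)=(1-x)\,w(D(x)).$$

If $\pi$ has bounded support, set $w_\pi=-L'/L$ and

$$J(\pi)=\mathbb E\big[h_{w_\pi}(X)^2\big],\qquad X\sim\nu_{\pi,1}.$$

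This is the Fisher information of one reward about $\ln\mu$. It equals $a$ for a point mass at $a$.

A weight is *admissible* if $w\ge0$, $|h_w|\le\frac12$, and $w(y)=\sum_j\lambda_je^{-b_jy}$ is a finite sum with rational coefficients $\lambda_j$ and positive rational rates $b_j$. It is a *staircase of order* $N\ge1$ if

$$w(y)=\sum_{j=j_0}^{j_1}2^je^{-b_jy},$$

where the $b_j$ are nondecreasing powers of two, and all $2^j$ and $b_j$ lie in $[2^{-N},2^N]$. A staircase is determined by $j_0$ and the multiset of its rates. There are thus at most $(2N+1)4^{2N+1}\le2^{10N-2}$ staircases of order $N$.

Fix a list $(w_k)_{k\ge2}$ of all admissible weights, with repetitions allowed, such that:

- the coefficients and rates of $w_k$ satisfy $\sum_j|\lambda_j|\le k$ and $1/k\le b_j\le k$;
- each admissible staircase of order $N$ appears at some rank $k\le2^{10N}$.

For instance, put the admissible staircases of order $N$ at the even ranks in $(2^{10N-1},2^{10N}]$, give each admissible weight a large enough odd rank, and pad with the zero weight.

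Let $f(t)=1+t\ln^2t$, as in Lattimore and Szepesvári (2020, Ch. 8). Define

$$Z_{i,s}(k,m)=\sum_{u=1}^s\ln\big(1+h_{w_k}(X_{i,u}/m)\big),$$

$$U_i(t)=\inf\big\{m>0:\ Z_{i,s}(k,m)>\ln f(t)+14\ln(sk)\ \text{ for some }1\le s\le T_i(t-1),\ k\ge2\big\},$$

with $\inf\emptyset=\infty$. The Γmix-UCB strategy plays $I_t\in\operatorname{argmax}_iU_i(t)$.

Rescaling the rewards of an arm rescales its index. The index is therefore multiplicative: it is the sample mean times a factor that depends only on $t$ and on the rewards divided by their mean.

## 3. Regret

Given $\pi_1,\dots,\pi_K$, call a strategy *consistent* if $R_n=o(n^\gamma)$ for every $\gamma>0$ and every vector of means. Such a strategy may depend on the $\pi_i$.

**Theorem 1 (Lower bound)** *Assume that $\pi_i$ is carried by $(0,a_\infty]$ and that $\rho_i<1$. Every consistent strategy satisfies*

$$\liminf_{n\to\infty}\frac{\mathbb E[T_i(n)]}{\ln n}\ge\frac1{\min(5,\rho_i^{-a_\infty})\,J(\pi_i)\,D(1/\rho_i)}.$$

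*The right-hand side is at least $\frac1{10J(\pi_i)(1-\rho_i)^2}$ if $\rho_i\ge\frac12$. It is equivalent to $\frac2{J(\pi_i)(1-\rho_i)^2}$ as $\rho_i\to1$.*

**Theorem 2 (Regret of Γmix-UCB)** *(i) Let the $\pi_i$ be arbitrary, and let $\bar\pi_i$ be the image of $\pi_i$ under $a\mapsto\min\big(a,4(1-\rho_i)^{-2}\big)$. There is a numerical constant $C$ such that, for all $n\ge2$,*

$$R_n\le\mu_*\sum_{i:\rho_i<1}\left(\frac{C\ln n}{J(\bar\pi_i)(1-\rho_i)}+5\right).$$

*(ii) For each $\pi$ with bounded support and each $\eta>0$, there is $\rho_0<1$ such that any arm with $\pi_i=\pi$ and $\rho_0<\rho_i<1$ satisfies*

$$\limsup_{n\to\infty}\frac{\mathbb E[T_i(n)]}{\ln n}\le\frac{2+\eta}{J(\pi)(1-\rho_i)^2}.$$

The proofs rest on three lemmas, before which we collect some elementary facts. The standard digamma bounds give $\frac1{2a}\le(\ln c)'(a)\le\frac1a$. Together with $c(1)=1/e$, $c(a)\sim a$ at zero and Stirling's formula, they yield

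$$\frac ab\le\frac{c(a)}{c(b)}\le\sqrt{\frac ab}\quad(a\le b),\qquad\frac{\min(a,\sqrt a)}e\le c(a)\le\min(a,\sqrt a).\tag{2}$$

Let $x_-(y)\le1\le x_+(y)$ be the two roots of $D(x)=y$, and let $\ell=x_+-x_-$. Then

$$\ell(y)\ge\max(y,\sqrt y),\qquad|x_\pm(y)-1|\le y+\sqrt{2y},\qquad\ell(zy)\le z\ell(y)\quad(z\ge1).\tag{3}$$

Indeed, $x_+=1+y+\ln x_+$. Also $(\ln x)^2\le2D(x)\le(x-1)^2$ for $x\ge1$, and $2D(x)\ge(1-x)^2$ for $x\le1$. Finally, $\ell$ is concave because $D$ is convex.

On each side of $1$, the substitution $y=D(x)$ gives $|dy|=|1-x|\,dx/x$. Put $d(a)=ac(a)$. A Gamma variable with mean one has variance $1/a$, which now reads

$$\int_0^\infty\ell(y)e^{-ay}\,dy=\frac1{d(a)}.\tag{4}$$

In particular $1/d$ is log-convex, so $d(a)/d(a+b)$ is nondecreasing in $a$. Define

$$S_\pi(w)=\int_0^\infty\ell\,w\,(-L')\,dy,\qquad V_\pi(w)=\int_0^\infty\ell\,w^2L\,dy.$$

Both are linear in $\pi$, and $S_\pi(1)=1$ by (4). If $\pi$ is carried by $(0,a_\infty]$, then $w_\pi$ is continuous and at most $a_\infty$. It is nonincreasing since $L$ is log-convex. The same substitution and the Cauchy-Schwarz inequality give

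$$J(\pi)=\int_0^\infty\ell\,\frac{L'^2}L\,dy=V_\pi(w_\pi)=S_\pi(w_\pi)\le a_\infty,\qquad S_\pi(w)^2\le J(\pi)V_\pi(w).\tag{5}$$

Lastly, let $w\ge0$ be nonincreasing. Then $V_\pi(w(\cdot/z))\le\max(1,z^2)V_\pi(w)$. For $z\le1$ this follows from monotonicity. For $z>1$, change variables and use (3) and the fact that $L$ decreases. If $\xi$ is a standard exponential variable, Jensen's inequality then gives

$$V_\pi\big(y\mapsto\mathbb E[w(y/(z\xi))]\big)\le(1+2z^2)\,V_\pi(w).\tag{6}$$

**Lemma 3 (Moments of $h_w$)** *Let $X\sim\nu_{\pi,\rho}$ and let $w\ge0$ be bounded and measurable.*

*(a) $\mathbb E[h_w(X)]$ is nonnegative if $\rho\le1$ and nonpositive if $\rho\ge1$. If $\rho\le1$ and $\pi$ is carried by $(0,a_\infty]$, it is at most $\rho^{-a_\infty}\frac{1-\rho}\rho S_\pi(w)$.*

*(b) If $\rho\le1$ and $w$ is a positive mixture of functions $e^{-by}$ with $b\ge0$, then $\mathbb E[h_w(X)]\le\frac{1-\rho}\rho S_\pi(w)$.*

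*(c) In the setting of (b), assume that $\rho=1-\delta$ with $0<\delta\le\frac12$, and that all rates $b$ are at most $\delta^{-2}$. Let $\bar\pi$ be the image of $\pi$ under $a\mapsto\min(a,\delta^{-2})$. Then*

$$\mathbb E[h_w(X)]\ge\frac\delta e\,S_{\bar\pi}(w),\qquad\mathbb E[h_w(X)^2]\le12\,V_{\bar\pi}(w).$$

The case $\rho=1$ of (a) is the unbiasedness property of Bianco et al. (2005) and Kobayashi and Watanabe (2020).

**Proof** By linearity we may take $\pi$ to be a point mass at $a$. With $\gamma=1/\rho-1$, we have $D(x/\rho)=D(x)+\gamma x+\ln\rho$. Hence

$$\mathbb E[h_w(X)]=c(a)\rho^{-a}\int_0^\infty w(y)e^{-ay}\left(e^{-a\gamma x_-(y)}-e^{-a\gamma x_+(y)}\right)dy.$$

The bracket has the sign of $\gamma$, and it is at most $a\gamma\ell(y)$ if $\gamma\ge0$. This proves (a).

Next, comparing the coefficients of $x$ and $\ln x$ shows that

$$aD(x/\rho)+bD(x)=(a+b)D(x/\rho')+\kappa,\qquad1-\rho'=\frac{a(1-\rho)}{a+b\rho}.$$

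The constant $\kappa$ is the minimum of the left-hand side, so $0\le\kappa\le bD(\rho)$. The first two moments of the Gamma law with form factor $a+b$ and mean $\rho'$ give

$$\mathbb E\big[(1-X)e^{-bD(X)}\big]=\frac{c(a)e^{-\kappa}}{c(a+b)}\cdot\frac{a(1-\rho)}{a+b\rho},\tag{7}$$

$$\mathbb E\big[(1-X)^2e^{-bD(X)}\big]=\frac{c(a)e^{-\kappa}}{c(a+b)}\left((1-\rho')^2+\frac{\rho'^2}{a+b}\right).\tag{8}$$

By (4), $S_\pi(e^{-b\,\cdot})=d(a)/d(a+b)$. Since $a+b\rho\ge\rho(a+b)$, (7) proves (b).

For (c), let $\bar a=\min(a,\delta^{-2})$. As $D(1-\delta)\le\delta^2$, we have $\kappa\le1$ in (7). The expression (7) is thus at least

$$\frac\delta e\,\frac{d(a)}{d(a+b)}\ge\frac\delta e\,\frac{d(\bar a)}{d(\bar a+b)},$$

which gives the first bound. The function $w^2$ is a positive mixture of exponentials with rates $b\le2\delta^{-2}$. For such a rate, the bracket in (8) is at most $\delta^2+\frac1{a+b}\le\frac4{\bar a+b}$. Moreover,

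$$\frac{c(a)}{c(a+b)}\le\frac{3c(\bar a)}{c(\bar a+b)},$$

because if $a\neq\bar a$ the right-hand side is at least one by (2). So (8) is at most $12c(\bar a)/d(\bar a+b)$, and (4) gives the second bound. ∎

**Lemma 4 (Optimism)** *For any $\pi_i$ and any $x\ge0$,*

$$P\big(\exists s\ge1,\ k\ge2,\ m\le\mu_i:\ Z_{i,s}(k,m)>x+14\ln(sk)\big)\le e^{-x}.$$

**Proof** Drop the index $i$ and fix $s$ and $k$. Write $w=w_k$, $\phi(z)=\ln(1+h_w(e^z))$ and $y=D(e^z)$. We have $w(y)\le ke^{-y/k}$ and $|w'(y)|\le k^2e^{-y/k}$. By (3), both $e^z$ and $|e^z-1|$ are at most $2(1+y)$. Using $(1+y)e^{-y/k}\le k$ and $(1+y)^2e^{-y/k}\le4k^2$, we get

$$|\phi'(z)|\le2\left(e^zw(y)+(e^z-1)^2|w'(y)|\right)\le2(2k^2+16k^4)\le34k^4.$$

Also, $\phi(z)\le0$ for $z\ge0$, and $\phi(z)\le w(y)\le k^2/(1+y)\le k^2/|z|$ for $z<0$.

Suppose that $Z_s(k,m)>x+14\ln(sk)$ for some $m\le\mu$. This sum exceeds one, so one of its terms, say the $v$-th, exceeds $1/s$. Hence $0<\ln(m/X_v)<sk^2$. Round this number down to a multiple of $1/(34sk^4)$. This produces

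$$m'=X_v\,e^{j/(34sk^4)}\le\mu,\qquad j\in\{0,\dots,34s^2k^6-1\}.$$

The rounding changes the sum by at most one, and the $v$-th term is at most $\ln\frac32$. Therefore

$$\prod_{u\le s,\ u\ne v}\big(1+h_w(X_u/m')\big)\ge\frac2{3e}\,e^x(sk)^{14}.$$

Fix $v$ and $j$, and condition on $X_v$. If $m'\le\mu$, the product has expectation at most one by Lemma 3(a). Markov's inequality and a union bound over $v$ and $j$ bound the probability for this pair $(s,k)$ by $140\,s^{-11}k^{-8}e^{-x}$. The sum over $s\ge1$ and $k\ge2$ is less than $e^{-x}$. ∎

The last lemma shows that staircases, although few, capture a constant share of the Fisher information.

**Lemma 5 (A good staircase)** *Let $\pi$ be arbitrary and $0<\delta\le\frac12$. Let $\bar\pi$ be as in Lemma 3(c), and put $\epsilon=2^{-25}\delta^2J(\bar\pi)$. There is an admissible staircase $w$, with coefficients and rates in $[\epsilon,\delta^{-2}]$, such that*

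$$\mathbb E\left[\frac1{1+h_w(X)}\right]\le e^{-\epsilon}\quad\text{for }X\sim\nu_{\pi,1-\delta}.$$

**Proof** In this proof, $L$, $S$, $V$ and $J$ refer to $\bar\pi$, and $w_*=w_{\bar\pi}\le\delta^{-2}$.

We first clip $w_*$. Since it is nonincreasing, $L(2y)\le L(y)e^{-yw_*(2y)}$. Since $ue^{-yu/2}\le1/y$ for all $u\ge0$, it follows that

$$w_*(2y)^2L(2y)\le\min(w_*(y),1/y)^2L(y).$$

Integrating against $2\ell(2y)\le4\ell(y)$ gives $J\le4V(\min(w_*,1/y))$. Now set

$$\omega(y)=\min\big(w_*(\max(y,\delta^2)),\,1/y\big),\qquad v=V(\omega).$$

For $y\le\delta^2$ we have $-L'(\delta^2)\ge-L'(y)/e$ and $L(\delta^2)\le L(y)$, so $\omega(y)=w_*(\delta^2)\ge w_*(y)/e$. Therefore $v\ge J/(4e^2)\ge J/32$. Also $S(\omega)\ge v$, because $\omega\le w_*$.

We next cut $\omega$ into dyadic layers. For each integer $j$ with $2^j<w_*(\delta^2)$, the set $\{y>0:\omega(y)>2^j\}$ is an interval $(0,y_j)$ with $\delta^2\le y_j\le2^{-j}$. Moreover

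$$\omega(y)\le\sum_j2^j\,\mathbb I_{y<y_j}\le2\omega(y).$$

Let $1/b_j$ be the smallest power of two that is at least $y_j$. The $b_j$ are nondecreasing, and $2^j\le b_j\le\delta^{-2}$. Keep only the layers with $2^j\ge v/20$, and let $\tilde w(y)=\sum2^je^{-b_jy}$ be the sum over these. The discarded coefficients add up to at most $v/10$. We have

$$e^{-1}\mathbb I_{y<y_j}\le e^{-b_jy}\le e^{-y/(2y_j)}=P\big(y/(2\xi)<y_j\big),$$

and so

$$\frac{\omega(y)}e-\frac v{10}\le\tilde w(y)\le2\,\mathbb E[\omega(y/(2\xi))]\le\min(2\delta^{-2},4/y).$$

Using $S(1)=1$, (6) and (3) respectively, we deduce

$$S(\tilde w)\ge v/4,\qquad V(\tilde w)\le36v,\qquad|h_{\tilde w}|\le4+4/\delta.$$

Let $\theta$ be the power of two in $(2^{-16}\delta,2^{-15}\delta]$, and let $w=\theta\tilde w$. This is an admissible staircase. Its coefficients and rates lie between $\theta v/20\ge\epsilon$ and $\delta^{-2}$. By Lemma 3(c),

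$$\mathbb E\big[h_w(X)-2h_w(X)^2\big]\ge\theta v\left(\frac\delta{4e}-864\,\theta\right)\ge\frac{\theta v\delta}{16}\ge\epsilon.$$

The claim follows, since $\frac1{1+h}\le1-h+2h^2$ for $|h|\le\frac12$. ∎

We turn to the two theorems.

**Proof** [Theorem 1] Replace $\mu_i$ by some $\mu'>\mu_*$, and write $\mathbb E'$ for expectations in the new problem. Put $\pi=\pi_i$ and $\rho=\mu_i/\mu'$. By scaling, the divergence between the old and new laws of arm $i$ is $\mathrm{KL}=\mathrm{KL}(\nu_{\pi,\rho}\,\|\,\nu_{\pi,1})$. The change of measure inequality of Garivier et al. (2019, Eq. (6)), applied to $T_i(n)/n$, gives

$$\mathbb E[T_i(n)]\,\mathrm{KL}\ge\left(1-\frac{\mathbb E[T_i(n)]}n\right)\ln\frac n{n-\mathbb E'[T_i(n)]}-\ln2.$$

By consistency, $\liminf_n\mathbb E[T_i(n)]/\ln n\ge1/\mathrm{KL}$.

It remains to bound the divergence. With $Y\sim\nu_{\pi,1}$, differentiating $r\mapsto\ln L(D(rY))$ gives

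$$\mathrm{KL}=\mathbb E\big[\ln L(D(Y))-\ln L(D(\rho Y))\big]=\int_\rho^1\mathbb E[h_{w_\pi}(rY)]\,\frac{dr}r.$$

Fubini's theorem applies because $|h_{w_\pi}(rY)|\le a_\infty(1+Y)$. By Lemma 3(a), the inner expectation is at most $\rho^{-a_\infty}\frac{1-r}rJ(\pi)$.

For a second bound, let $\tilde w(y)=\mathbb E[w_\pi(y/\xi)]$. Since $P(\xi\ge1)=1/e$, we have $w_\pi\le e\tilde w$. The nonincreasing function $w_\pi$ is a positive mixture of indicators $\mathbb I_{y<z}$ with $z\in(0,\infty]$. So $\tilde w$ is the same mixture of the functions $e^{-y/z}$. Lemma 3(a) applied to $e\tilde w-w_\pi$, then Lemma 3(b), (5) and (6), give

$$\mathbb E[h_{w_\pi}(rY)]\le e\,\mathbb E[h_{\tilde w}(rY)]\le e\,\frac{1-r}r\,S_\pi(\tilde w)\le e\sqrt3\;\frac{1-r}r\,J(\pi).$$

As $e\sqrt3<5$ and $\int_\rho^1(1-r)r^{-2}dr=D(1/\rho)$, we obtain

$$\mathrm{KL}\le\min(5,\rho^{-a_\infty})\,J(\pi)\,D(1/\rho).$$

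Let $\mu'$ decrease to $\mu_*$. The last two claims follow from $D(1/\rho)\le(1-\rho)^2/(2\rho^2)$ and from $D(1/\rho)\sim(1-\rho)^2/2$. ∎

**Proof** [Theorem 2] Fix a suboptimal arm $i$, a rank $k$ and a number $m<\mu_*$. Let $\tau$ be the first $s$ such that $Z_{i,s}(k,m)>\ln f(n)+14\ln(sk)$. Suppose that arm $i$ is played at a time $t\le n$ with $T_i(t-1)\ge\tau$. Then the index of a fixed optimal arm is at most $U_i(t)\le m<\mu_*$. By Lemma 4, this has probability at most $1/f(t)$. Since $\sum_t1/f(t)\le3$,

$$\mathbb E[T_i(n)]\le\mathbb E[\min(\tau,n)]+3.\tag{9}$$

(i) Take $\delta=(1-\rho_i)/2$ and $m=\mu_i/(1-\delta)<\mu_*$. Let $\epsilon$ and $w$ be given by Lemma 5 for $\pi_i$. If $\delta<1/n$, arm $i$ contributes at most $2\mu_*$ to the regret. Otherwise we show that

$$\mathbb E[T_i(n)]\le\frac{297\ln n}\epsilon+5,$$

which proves (i) with $C=2^{36}$.

Let $s=\lceil297\ln n/\epsilon\rceil$. The claim is trivial if $s>n$. If $s\le n$, then $[\epsilon,\delta^{-2}]\subset[n^{-2},n^2]$. So $w$ is a staircase of order $\lfloor2\log_2n\rfloor$, and it has a rank $k\le n^{20}$. Hence $\ln f(n)+14\ln(sk)\le296\ln n$, and

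$$P(\tau>s)\le n^{296}\,\mathbb E\big[e^{-Z_{i,s}(k,m)}\big]\le n^{296}e^{-s\epsilon}\le1/n.$$

The claim now follows from (9).

(ii) Fix $k$ and $m<\mu_*$, and suppose that $g=\mathbb E[Z_{i,1}(k,m)]>0$. Let $0<\zeta<\frac12$. For $n$ large and all $s\ge\ln f(n)/((1-2\zeta)g)$, the threshold defining $\tau$ is at most $(1-\zeta)gs$. Hoeffding's inequality then gives $P(\tau>s)\le e^{-s\zeta^2g^2}$. Summing over $s$, using (9) and letting $\zeta\to0$, we get

$$\limsup_n\frac{\mathbb E[T_i(n)]}{\ln n}\le\frac1g.$$

Since $g$ is continuous in $m$, this also holds for $m=\mu_*$.

We now choose the weight. By (5), $2S_\pi(w)-V_\pi(w)=J(\pi)-V_\pi(w-w_\pi)$. In the norm $\sqrt{V_\pi}$, the function $w_\pi$ is a limit of continuous, compactly supported functions $\omega\ge0$. For such an $\omega$, approximate $z\mapsto\omega(-\ln z)/z$ uniformly on $[0,1]$ by a polynomial $Q$ that has rational coefficients and is nonnegative there. Since $V_\pi(e^{-y})<\infty$, the weight $\tilde w(y)=e^{-y}Q(e^{-y})$ can make $2S_\pi(\tilde w)-V_\pi(\tilde w)$ as close to $J(\pi)$ as we wish.

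Fix such a $\tilde w$ and let $X\sim\nu_{\pi,\rho}$. By (7), (8) and dominated convergence, as $\rho\to1$,

$$\mathbb E[h_{\tilde w}(X)]=(1-\rho)\big(S_\pi(\tilde w)+o(1)\big),\qquad\mathbb E[h_{\tilde w}(X)^2]=V_\pi(\tilde w)+o(1).$$

Take a rational $\lambda\sim1-\rho$. As $h_{\tilde w}$ is bounded, $\lambda\tilde w$ is admissible for $\rho$ close to one. Expanding the logarithm, this weight gives

$$g=\tfrac12(1-\rho)^2\big(2S_\pi(\tilde w)-V_\pi(\tilde w)+o(1)\big),$$

which proves (ii). ∎

**Remark 6 (About the range and the constants)** *Theorems 1 and 2(i) match up to a numerical factor for arms with $\rho_i\ge\frac12$ and $a_\infty(1-\rho_i)^2\le4$. We claim no optimality outside this range. In particular, (1) is the better bound when a very large $a_0$ is known. The value of $C$ is crude, and we have not tried to make the index cheap to compute.*

## 4. Discussion

Write $M_r(\pi)=\left(\int a^r\pi(da)\right)^{1/r}$, which is nondecreasing in $r$. Taking $w=1$ in (5) gives $J\ge M_{-1}$, and $L'^2\le LL''$ together with (4) gives $J\le M_1$. If $\pi$ has bounded support in $[a_0,\infty)$, we thus have

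$$a_0\le M_{-1}(\pi)\le J(\pi)\le M_1(\pi).$$

The variance of arm $i$ is $\mu_i^2/M_{-1}(\pi_i)$. For small gaps, variance-based bounds such as those of Audibert et al. (2009) and Lattimore (2017) therefore correspond, under their own assumptions, to $M_{-1}$. At the other end, $M_1$ is the Fisher information of a player who sees the form factors. As $\rho_i\to1$, the coefficient of $\mu_*\ln n/(1-\rho_i)$ is $8\alpha/a_0$ in the bound for Γ-UCB$(\alpha,a_0)$, while the optimal coefficient is $2/J(\pi_i)$.

To locate $J$ between these extremes, suppose that a lower bound $a$ on the form factor holds only with probability $p$. Put $q=p\min(a,a^{3/4})$ and $a'=\min(a,1)$, and define

$$\Psi(a,p)=\begin{cases}q^{4/3}&\text{if }q\ge1,\\[2pt] q\big/\sqrt{1+\ln(a'/q)}&\text{if }q<1.\end{cases}$$

Below, $\lesssim$ and $\gtrsim$ hide numerical constants.

| Range | $a\le1$ | $1\le a\le p^{-4/3}$ | $a\ge p^{-4/3}$ |
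|---|---|---|---|
| $\Psi(a,p)$ | $\dfrac{pa}{\sqrt{1-\ln p}}$ | $\dfrac{pa^{3/4}}{\sqrt{1-\ln(pa^{3/4})}}$ | $p^{4/3}a$ |

Table 1: What replaces $a_0$ when the form factor is at least $a$ with probability $p$.

**Theorem 7 (Worst-case information)** *Let $a>0$ and $0<p\le1$. Every $\pi$ with bounded support and $\pi([a,\infty))\ge p$ satisfies $J(\pi)\gtrsim\Psi(a,p)$. Some such $\pi$, with finite support in $(0,a]$, satisfies $J(\pi)\lesssim\Psi(a,p)$.*

The exponent $4/3$ in the last column is the one known for Gaussian noise (Liang and Yuan, 2020; Compton and Valiant, 2024; Han et al., 2026, Lemma 1.1). This is to be expected, since Gamma laws with large form factors are nearly Gaussian. The first two columns come from the skewness of Gamma laws, which makes $\ell(y)$ grow like $y$ rather than $\sqrt y$.

**Proof** We prove the first claim here. The examples for the second are in Section 5. As $\Psi$ increases with $p$, we may assume that $p=\pi([a,\infty))$. Write $J=J(\pi)$, let $A\sim\pi$, and take $w(y)=e^{-ay}$. By (4) and (2),

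$$S_\pi(w)=\mathbb E\left[\frac{d(A)}{d(A+a)}\right]\ge\frac p4,\qquad V_\pi(w)=\mathbb E\left[\frac{c(A)}{d(A+2a)}\right]\le\frac pa+\frac{e\,L(1/a)}{d(a)}.$$

The two terms on the right account for $A\ge a$ and $A<a$ respectively. Since $p^2d(a)\ge q^2/e$, (5) gives

$$q^2\lesssim J\,\big(p\,c(a)+L(1/a)\big).\tag{10}$$

Both $p\,c(a)$ and $L(1/a)$ are at most $L(0)$. The total mass of $\nu_{\pi,1}$ is

$$1=\int_0^\infty L\left(\frac1{1-x_-}+\frac1{x_+-1}\right)dy\ge\int_0^\infty\frac L\ell\,dy.$$

By the Cauchy-Schwarz inequality, $L(0)=\int(-L')\,dy\le\sqrt J$. So (10) gives $J\gtrsim q^{4/3}$, which settles the case $q\ge1$.

Let $q<1$ and $\Lambda=1+\ln(a'/q)$. By (3), $\int_{1/a}^{1/q}dy/\ell\le2\Lambda$. Applying the Cauchy-Schwarz inequality to the derivative of $\sqrt L$, we get

$$\sqrt{L(1/a)}\le\sqrt{L(1/q)}+\tfrac12\sqrt{2J\Lambda}.$$

By (2), $L(1/q)\le q$ and $p\,c(a)\le q$. Then (10) becomes $q^2\lesssim J(q+J\Lambda)$. Since $\Lambda\ge1$, this implies $J\gtrsim q/\sqrt\Lambda$. ∎

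**Corollary 8 (What can replace $a_0$)** *(a) If $\pi_i([a,\infty))\ge p$ for each suboptimal arm, then Theorem 2(i) holds with $\Psi\big(\min(a,4(1-\rho_i)^{-2}),p\big)$ in place of $J(\bar\pi_i)$ and another numerical constant. Conversely, for all $a$ and $p$ there are such laws for which every consistent strategy satisfies*

$$\liminf_{n\to\infty}\frac{R_n}{\ln n}\gtrsim\mu_*\sum_{i:\,1/2\le\rho_i<1}\frac1{\Psi(a,p)(1-\rho_i)}.$$

*(b) Let $r>0$. Some strategy and some constant $C_r$ achieve*

$$R_n\le C_r\,\mu_*\sum_{i:\rho_i<1}\left(\frac{\ln n}{M_r(\bar\pi_i)(1-\rho_i)}+1\right)$$

*for all mixing laws, all means and all $n\ge2$ if and only if $r<3/4$. If the mixing laws are restricted to $(0,1]$, the same is true if and only if $r<1$.*

**Proof** Part (a) combines Theorems 1, 2 and 7.

For (b), the inequality $\sqrt{1+\ln x}\lesssim x^{1/3}$ for $x\ge1$ shows that $\Psi(a,p)\gtrsim ap^{4/3}$ in all cases. So every $\pi$ with bounded support satisfies, for some constant $B$ independent of $\pi$,

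$$\pi([a,\infty))\le\big(BJ(\pi)/a\big)^{r'}\quad\text{for all }a>0,$$

with $r'=3/4$. For laws on $(0,1]$, the first column of Table 1 gives the same bound for any $r'\in(0,1)$, with $B$ depending on $r'$. Integrating this tail bound, we obtain for $r<r'$

$$M_r(\pi)^r\le\frac{r'}{r'-r}\,\big(BJ(\pi)\big)^r.$$

Theorem 2(i) then proves sufficiency.

Conversely, a strategy achieving the stated bound is consistent. Give all arms the same finitely supported law $\pi$. Give all arms but one the same ratio $\rho\in[\frac12,1)$, so close to one that $\bar\pi=\pi$. Theorem 1 forces $M_r(\pi)\le10\,C_rJ(\pi)$. Example 3 below contradicts this for $r\ge3/4$. For laws on $(0,1]$ and $r\ge1$, take the law given by Theorem 7 with $a=1$. It has $M_r\ge p$ and $J\lesssim p/\sqrt{1-\ln p}$, a contradiction as $p\to0$. ∎

## 5. Examples

We now build the hard instances. In each of them, the precise rewards are hidden among noisier ones.

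**Lemma 9 (Separated form factors)** *Let $\pi$ have masses $p_k>0$ at points $z_0,\dots,z_N$ with $z_{k+1}\ge4z_k$. Put $F_k=\sum_{j\le k}p_j\,c(z_j)$. Then*

$$J(\pi)\le6\sum_{k=0}^N\frac{p_k^2\,d(z_k)}{F_k}.$$

*The term $k=0$ of the sum is at most $z_0$.*

**Proof** Let $u_k=p_k\sqrt{d(z_k)/F_k}$, so that $u_0^2=p_0z_0$. For every $k$ we have $L(y)\ge F_ke^{-z_ky}$. Hence

$$-L'(y)/\sqrt{L(y)}\le\sum_ku_k\sqrt{d(z_k)}\,e^{-z_ky/2}.$$

By (4) and (5),

$$J(\pi)\le\sum_{j,k}G_{jk}u_ju_k,\qquad G_{jk}=\frac{\sqrt{d(z_j)d(z_k)}}{d((z_j+z_k)/2)}.$$

We have $G_{kk}=1$. For $j<k$, (2) gives $G_{jk}\le4\sqrt{d(z_j)/d(z_k)}\le4\cdot8^{-(k-j)/2}$. The row sums of the symmetric matrix $G$ are thus below $6$, and so is its norm. ∎

We complete the proof of Theorem 7. If $p>1/4$, the point mass at $a$ has $J=a\lesssim\Psi(a,p)$. This is clear for $q\ge1$, and for $q<1$ it follows from $a<7$ and $q\ge a'/4$. Assume from now on that $p\le1/4$, and note that $p^2d(a)\le q^2$ by (2).

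**Example 1 ($q\ge1$).** As in the Gaussian constructions, two points suffice. Put mass $1-p$ at $z_0=q^{4/3}\in[1,a/4]$ and mass $p$ at $z_1=a$. Then $F_1\gtrsim\sqrt{z_0}$, and Lemma 9 gives

$$J\lesssim z_0+q^2/\sqrt{z_0}=2q^{4/3}.$$

**Example 2 ($q<1$).** Here we use logarithmically many scales. Let $x=q/a'\le1$, and let $N\ge2$ be the least integer with $x4^N\ge\sqrt N$. Then $x4^N\le16\sqrt N$ and $1+\ln(1/x)\le2N$. Put $\beta=qN^{-3/2}/8$ and

$$z_k=4^{k-N}a'\quad(0\le k<N),\qquad z_N=a,\qquad p_k=\frac{\beta k}{z_k}\quad(1\le k<N),\qquad p_N=p.$$

We have

$$\sum_{1\le k<N}p_k\le\frac{x4^N}{8N^{3/2}}\sum_{k\ge1}k4^{-k}\le\frac49,$$

so a positive mass $p_0$ is left for $z_0$. By (2), $F_k\gtrsim\beta k^2$ for $1\le k\le N$, and $p_k^2d(z_k)\le\beta^2k^2$ for $1\le k<N$. Also $z_0\le q/\sqrt N$. Lemma 9 gives

$$J\lesssim z_0+N\beta+\frac{q^2}{\beta N^2}\lesssim\frac q{\sqrt N}\lesssim\Psi(a,p).$$

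This ends the proof of Theorem 7.

**Example 3 (the order $3/4$).** Let $a_0\ge1$ and $N\ge1$. Put mass $p_k=8^{-k/2}/(2\sqrt N)$ at $z_k=4^ka_0$ for $1\le k\le N$. Put the remaining mass, which exceeds $\frac12$, at $z_0=a_0$. By (2), $F_k\ge\sqrt{a_0}/(2e)$, and $p_k^2d(z_k)\le a_0^{3/2}/(4N)$ for $k\ge1$. Therefore

$$J(\pi)\le15\,a_0,\qquad\text{while}\qquad M_{3/4}(\pi)\ge(N/4)^{2/3}\,a_0.$$

Suppose that all arms have this mixing law and ratios $\rho_i\ge\frac12$. By Theorem 1, no consistent strategy improves asymptotically on (1) by more than a numerical factor, although $M_{3/4}/a_0$ is arbitrarily large.

## 6. Conclusion

For bounded i.i.d. form factors and small gaps, the constant $a_0$ in the bound for Γ-UCB can be raised to the Fisher information of each arm, and no further. A multiplicative index achieves this without prior knowledge. In the worst case, a lower bound $a$ that holds with probability $p$ is worth $\Psi(a,p)$. The critical order for power means is $3/4$ in general and $1$ for form factors at most one, and neither is attained.

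Two questions remain. One is to obtain matching bounds outside the range of Remark 6. The other is to find an index with the same guarantees that is as cheap to compute as that of Γ-UCB.
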